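# Popularity in location games with many firms: lower bounds on characterizing equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Hotelling-Downs game with popularity of Fournier and Schröder, with $n$ pessimistic firms and uniform consumers on the unit interval. For two firms, a fixed list of linear inequalities describes the Nash equilibria. We show that no short description extends to many firms. For every positive popularity weight $a$ below an absolute constant, and $n$ a multiple of four, $2^{\Theta(n)}$ linear inequalities are necessary and sufficient. For every rational $a$ in this range, recognizing an equilibrium is $\Pi_2^p$-complete. Both lower bounds persist if one only has to separate equilibria from profiles where a firm can multiply its share by more than $1+a/20$.

## 1 Introduction

When consumers like popular products, the locations of firms do not determine their market shares. A cautious firm then moves only if every consistent reaction of the market leaves it better off. Fournier and Schröder (2024) call such a firm pessimistic, and they characterize the equilibria between two of them. Each firm has a single deviation to examine, so a market equilibrium is a Nash equilibrium exactly when the first firm's share lies in an explicit interval (their Proposition 3.5).

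Without popularity, a similarly simple test works for any number of firms: peripheral firms are paired, and no firm sells less than another firm's half-market (Eaton and Lipsey, 1975). One might expect a common extension of the two results, at least for weak popularity. We prove that any such extension must be exponentially long.

*Motivating example.* Shops stand in pairs along a road. In each pair, customers may divide between the two shops or herd on one. Herding makes the pair more attractive, which shrinks the next pair, which in turn helps the one after it. A shop that considers moving must therefore anticipate how customers coordinate along the whole road.

**Our model.** We keep the utilities, the uniform consumers and the pessimistic behavior of Fournier and Schröder, and change only the number of firms. The parameter $a$ is the weight of market share in a consumer's utility.

**Our results.** There is an absolute constant $a_0>0$ such that the following holds for every $a\in(0,a_0]$.

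First, if $n\ge24$ is a multiple of four, any Boolean combination of linear inequalities that describes the Nash equilibria uses at least $2^{n/4-6}$ inequalities (Theorem 3.4). This needs no complexity assumption. For polynomial inequalities, the same bound applies to the sum of the degrees.

Second, for fixed rational $a$, deciding whether given locations and shares form a Nash equilibrium is $\Pi_2^p$-complete (Theorem 3.5). Thus, unless NP = coNP, neither equilibrium nor its failure has short certificates in general. Both theorems remain true for separating equilibria from profiles where a firm can multiply its share by more than $1+a/20$.

Section 4 gives matching upper bounds for all $a<\frac12$: the problem lies in $\Pi_2^p$, and $2^{O(n)}$ linear inequalities suffice. Our instances use exponentially small distances, and we also show that a relaxed problem, with an inverse-polynomial tolerance for consumers as well as firms, is solvable in polynomial time. We do not compute $a_0$, and we do not treat neutral or optimistic firms.

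**Related literature.** The closest work is Fournier and Schröder (2024). We know of no earlier lower bound for their model. With congestion in place of popularity, the market reaction is unique (Kohlberg, 1983), and equilibria with several firms are studied by Peters, Schröder and Vermeulen (2018). In Anshelevich, Lin and Prisament (2026), the appeal of a location depends on its number of firms, so consumers face no coordination problem. Bhaskar and Pyne (2024) study equilibrium computation without externalities.

Hardness is known in richer two-stage games. Krogmann et al. (2024) prove that the existence of approximate equilibria is NP-hard to decide for weighted clients on directed graphs. Coniglio, Gatti and Marchesi (2018) prove NP-hardness for a pessimistic leader with several followers. There, the instance is encoded in a graph or in payoff tables. Here the game is determined by $n$ and $a$, and the instance is encoded in the profile to be tested.

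We reduce from a problem of Eggermont and Woeginger (2013), which Caprara et al. (2014) and Carvalho et al. (2019) used for bilevel problems. Our profiles are perturbations of the paired equilibrium of Eaton and Lipsey.

## 2 The model

Firms $1,\dots,n$ choose locations $x_1\le\dots\le x_n$ in $[0,1]$, where consumers are uniformly distributed. If firm $i$ has market share $s_i$, it offers consumer $v$ the utility
$$u_v^i=\theta+as_i-|v-x_i|,\qquad a\in(0,1).$$
The constant $\theta$ plays no role below.

**Definition 2.1 (Market equilibrium).** Cut the market into consecutive intervals of lengths $s_1,\dots,s_n\ge0$. The vector $s$ is a market equilibrium for $x$ if every consumer in the $i$-th interval weakly prefers firm $i$ to all others. Firm $i$ is *active* if $s_i>0$.

A market equilibrium always exists. Indeed, consumers play a nonatomic game (Schmeidler, 1973), and they can be sorted into intervals because $u_v^k-u_v^i$ is nondecreasing in $v$ when $x_i\le x_k$. As in the two-firm model, a whole interval of consumers may be indifferent.

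**Definition 2.2 (Pessimistic firms).** Let $\pi_i(y)$ be the least share of firm $i$ over all market equilibria after it moves to $y$. The move is *profitable* if $\pi_i(y)>s_i$. A pair $(x,s)$ is a *Nash equilibrium* (NE) if $s$ is a market equilibrium for $x$ and no move is profitable. It is a *$\beta$-NE* if the last requirement is weakened to $\pi_i(y)\le\beta s_i$ for all $i$ and $y$.

Our construction uses a market $[0,L]$ with unit density. Dividing all locations and shares by $L$ returns to $[0,1]$ with the same $a$.

## 3 Lower bounds for Nash equilibria

### 3.1 Structure of market equilibria

The *shadow* of firm $i$ is $[x_i-as_i,\,x_i+as_i]$. Firm $i$ *dominates* firm $k$ if its shadow contains that of $k$, that is, if $a(s_i-s_k)\ge|x_i-x_k|$. All consumers then weakly prefer $i$ to $k$.

**Lemma 3.1.** *A share vector is a market equilibrium if and only if each inactive firm lies in the shadow of an active firm, and any consecutive active firms $i<k$, with common boundary $c$, satisfy one of:*

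- *(L) $a(s_k-s_i)=x_k-x_i$ and $c\le x_i$;*
- *(M) $2c=x_i+x_k+a(s_i-s_k)$ and $a|s_i-s_k|\le x_k-x_i$;*
- *(R) $a(s_i-s_k)=x_k-x_i$ and $c\ge x_k$.*

*Proof.* These are the three ways in which $u_c^k-u_c^i$ can vanish. Vanishing at each boundary is necessary by continuity. By monotonicity, it ensures that no consumer prefers another active firm. An inactive firm inside an active shadow is dominated, and one outside all of them would attract the consumers next to it. ∎

In particular, a deviation earns zero if it lands in an active shadow of a market equilibrium of the other firms.

Group the firms into consecutive *blocks*. Let block $j$ serve $[c_{j-1},c_j]$, let $S_j=c_j-c_{j-1}$, and let $[\ell_j,r_j]$ be the convex hull of its shadows. If no firm dominates a firm of another block, each block serves its own locations, and $2c_j=r_j+\ell_{j+1}$. A block of two firms $p\le q$, with shares $s(p)$ and $s(q)$, is then in one of two states.

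- It is *merged at* $z\in\{p,q\}$ if only that firm is active. Then $\ell_j,r_j=z\mp aS_j$, as for a single firm.
- It is *split* if both are active. Then $\ell_j,r_j=z\mp\frac12(aS_j+q-p)$, with center $z=\frac12\big(p+q+as(q)-as(p)\big)\in[p,q]$.

Write $\ell_j=\lambda_j-\alpha_jS_j$ and $r_j=\rho_j+\alpha_jS_j$, where $\alpha_j\in\{a/2,a\}$. The inner boundaries solve the linear system whose *equation $j$* is
$$\alpha_jc_{j-1}+(2-\alpha_j-\alpha_{j+1})c_j+\alpha_{j+1}c_{j+1}=\rho_j+\lambda_{j+1}.\tag{1}$$
The next lemma is a standard property of tridiagonal matrices.

**Lemma 3.2.** *For $a\le\frac14$, the matrix of (1) has a symmetric inverse with entries $(-1)^{j+k}g_{jk}$, where $g_{jk}>0$ and $g_{kk}=\frac12+O(a)$. Each step away from the diagonal multiplies $g_{jk}$ by at most $a$.*

*Proof.* The matrix is symmetric and strictly diagonally dominant. Eliminate unknowns starting from the last equation. In column $k$ of the inverse, entry $j>k$ equals $-f_j$ times entry $j-1$, where
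$$f_j=\frac{\alpha_j}{2-\alpha_j-\alpha_{j+1}-\alpha_{j+1}f_{j+1}}\in(0,a]$$
and $f=0$ beyond the last index. The case $j<k$ is symmetric. Equation $k$ then gives the diagonal entry. ∎

Throughout the construction, $O(\cdot)$ hides absolute constants, independent of the number of firms, and $a$ is sufficiently small. Writing $[\ell_j,r_j]=[z_j-w_j,z_j+w_j]$, we have at inner boundaries and inner blocks
$$2c_j=z_j+z_{j+1}+w_j-w_{j+1},\qquad 2S_j=z_{j+1}-z_{j-1}+2w_j-w_{j-1}-w_{j+1}.\tag{2}$$

In our profiles, every consumer is within distance $2$ of a firm. In a market equilibrium this gives $s_i\le2as_i+4$, so domination occurs only at distance $O(a)$. In our linear systems, (2) gives $\max|S_j|\le O(1)+2a\max|S_j|$. In both cases $w_j=O(a)$. One use of (2) therefore determines the shares up to $O(a)$, and a second use determines them up to $O(a^2)$. The expansions below are obtained in this way.

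### 3.2 Pessimistic firms

**Proposition 3.3.** *There is $a_0>0$ with the following property. Let $a\in(0,a_0]$, let $\omega_1,\dots,\omega_m$ be positive integers, and let $N\ge2m+8$ be even, with $\sum_i\omega_i\le M:=2^N$. Let $K\in[0,M]$ and $T\in[1,M]$. Then there are a profile $x$ of $2N$ firms, a market equilibrium $s$, a distinguished firm, and locations $y(t)=y_0-dt$ with $d>0$, such that:*

1. *No deviation is profitable, except possibly those of the distinguished firm to $y(t)$ with $-1<t<T$.*
2. *Such a deviation is not profitable if $[K-t,K-t+1]$ contains a subset sum of the $\omega_i$.*
3. *If $0<t<T$ and $[K-t,K-t+3]$ contains no subset sum, the deviation multiplies the firm's share by more than $1+a/20$.*

*The pair $(x,s)$ is an affine function of $K$. For rational data, it is computable in time polynomial in $N$ and the input length.*

The economic mechanism is the following. One firm is tempted by the left end of the market. It is deterred only if the customers of the leftmost pair can herd on the outer firm, which requires that pair to be large enough. The pair reaches this size only if the second-to-last pair herds and the last pair splits. These two events impose opposite inequalities on one quantity, which depends on the deviation and on which firm survives in each of $m$ intermediate pairs. The survivors must therefore solve a subset-sum problem whose target is chosen by the deviator.

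*Proof.* Put $X_j=j-\frac12+\frac{3a}5$ and $B=N-1$. *Site* $j\in\{1,\dots,N\}$ holds two firms, named by their locations $p_j\le q_j$. The distinguished firm is $p_3$.

| Site $j$ | $p_j$ | $q_j$ |
|---|---|---|
| $1$ | $X_1-a/2$ | $p_1+d_1$ |
| $3$ | $X_3-2a^2/5$ | $X_3$ |
| $2i+3$ for $1\le i\le m$ (*item sites*) | $X_j+a^2$ | $p_j+d_j$ |
| $B$ | $q_B-d_B$ | $X_B+a/2$ |
| $N$ | $X_N$ | $X_N+d$ |
| all others | $X_j$ | $X_j$ |

To fix the parameters, we use three instances of (1). In each of them, site 3 consists of $q_3$ alone.

- **System I.** Block $0$ is the distinguished firm, placed at $y<p_1$. Blocks $1,\dots,N$ are the sites. Odd sites are merged at their left firm, and even sites are split with center $q_j$.
- **System II.** The same, except that $p_B$ and $q_B$ are separate blocks, and site $N$, now block $N+1$, is merged at $p_N$.
- **System III.** System I without block $0$.

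The matrices depend only on $a$ and $N$. In System I, adding $1$ to the right side of equation $k$ changes $aS_B$ by $(-1)^{k+1}\gamma_k$, where $\gamma_k=a(g_{B-1,k}+g_{B,k})$. Write $\gamma=\gamma_0$. Lemma 3.2 gives $\gamma_{k-1}\le a\gamma_k$ for $1\le k<B$. Since $N\ge10$, it also gives
$$\gamma_{B-1},\gamma_B=\tfrac a2+O(a^2),\qquad \gamma=ag_{0,B-1}(1+O(a)),\qquad M\gamma\le4(2a)^{N-1}=O(a^9).$$
Set
$$d=\frac{a\gamma}M,\qquad e=\gamma d,\qquad d_{2i+3}=\frac{\omega_ie}{\gamma_{2i+3}-\gamma_{2i+2}},\qquad L=p_N+\frac{p_N-q_B-e}{2-a}+\frac da.$$
Then $0<d_{2i+3}\le\omega_id$ and $L=X_N+\frac12+O(a^9)$.

Let $y_0$ be the value of $\ell_1$ in System III. Choose $p_B$ so that System I with $y=y_0$ has $r_B=q_B-eK$. This is possible because that value of $r_B$ is affine in $p_B$ with slope $1+O(a)$, and equals $q_B+O(a^2)$ when $p_B=X_B-a/2$.

Now take $y=y(t)$ in System I, and merge some item sites, of total weight $\sigma$, at their right firms instead. Our choices give
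$$r_B=q_B+e(t+\sigma-K).\tag{3}$$

Finally, let $\ell^*$ be the value of $\ell_1$ in System II at $y=y(T)$, and set $d_1=p_1-\ell^*$. None of the three systems involves $q_1$, so this is not circular. By (2), we have $S_1=1+O(a)$ in System III, $S_1=\frac12+\frac{3a}4+O(a^2)$ in System II at $y(T)$, and $S_B=1+\frac a2+O(a^2)$ in System I. Hence
$$y_0=p_1-a+O(a^2),\qquad d_1=\tfrac a2+\tfrac{3a^2}4+O(a^3),\qquad d_B=a+\tfrac{a^2}2+O(a^3).\tag{4}$$

The status quo $s$ solves a fourth instance of (1), with all firms in place. The firms of sites $1$ and $B$ are separate blocks, site $N$ is split with center $p_N$, and every other site is split with center $q_j$.

All these quantities solve linear systems whose matrices do not depend on $K$. This gives affinity in $K$ and polynomial-time computability. The rest of the proposition follows from four claims, proved in the appendix.

*Claim 1.* The vector $s$ is a market equilibrium. Up to $O(a^2)$, the distinguished firm has share $\frac12-\frac a5$, the firms of sites $1$ and $B$ have at least $\frac12+\frac a4$, and all others have at least $\frac12-\frac a8$.

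*Claim 2.* A deviation can be profitable only if the distinguished firm moves to some $y<p_1$.

*Claim 3.* Such a move is not profitable if $y\ge y(-1)$, if $y\le y(T)$, or under the hypothesis of statement 2.

*Claim 4.* Under the hypothesis of statement 3, the deviator gets at least $\frac12-\frac a6$ in every market equilibrium.

For statement 3, note that $\frac12-\frac a6>(1+\frac a{20})\big(\frac12-\frac a5+O(a^2)\big)$. ∎

#### 3.2.1 First application: the length of a characterization

**Theorem 3.4.** *Let $a\in(0,a_0]$ and let $n\ge24$ be a multiple of four. Consider a Boolean combination of polynomial inequalities in $(x,s)$ that holds at every NE and only at $(1+a/20)$-NE. The degrees of its polynomials sum to at least $2^{n/4-6}$.*

*Proof.* Take $m=n/4-4$, $N=n/2$, $T=1$, and the weights $1$, $2$ and $2^i$ for $3\le i\le m$. The subset sums are the numbers $8k,\dots,8k+3$ for $0\le k<2^{m-2}$. As $K$ varies, $(x,s)$ moves along a line.

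At $K=8k+1$ the pair is an NE, by statements 1 and 2. At $K=8k+\frac92$ it is not a $(1+a/20)$-NE, by statement 3 with $t=\frac12$. So each of the $2^{m-2}$ disjoint intervals $[8k+1,8k+\frac92]$ contains a root of one of the polynomials that do not vanish identically on the line. ∎

With the same weights and $K=T=2^{m+1}$, the deviation is profitable at $t=K-8k-4$ and unprofitable at $t=K-8k$. The profitable locations of a single firm can thus have at least $2^{n/4-6}$ connected components.

#### 3.2.2 Second application: recognizing an equilibrium

We use the following result of Eggermont and Woeginger (2013); see also Caprara et al. (2014). Given positive integers $b_1,\dots,b_k$ and $R_1\le R_2$ in binary, it is $\Pi_2^p$-hard to decide whether every integer in $[R_1,R_2]$ is a subset sum of the $b_i$. The complementary problem is known as Subset-Sum-Interval.

**Theorem 3.5.** *For each fixed rational $a\in(0,a_0]$, deciding whether a rational pair $(x,s)$ is an NE is $\Pi_2^p$-complete. It remains $\Pi_2^p$-hard under the promise that $s$ is a market equilibrium and that $(x,s)$ is either an NE or not a $(1+a/20)$-NE.*

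*Proof.* Apply Proposition 3.3 to the weights $1,2,4b_1,\dots,4b_k$, with $K=4R_2+2$ and $T=4(R_2-R_1)+3$. A value of $N$ linear in the input length suffices.

Suppose that every integer in $[R_1,R_2]$ is a subset sum of the $b_i$. Then every integer in $[4R_1,4R_2+3]$ is a subset sum of the new weights. This range contains $\lceil K-t\rceil$ whenever $-1<t<T$, so $(x,s)$ is an NE.

Suppose instead that some integer $R\in[R_1,R_2]$ is missed. Then $[4R,4R+3]$ contains no subset sum of the new weights, and statement 3 applies with $t=K-4R\in(0,T)$.

Membership in $\Pi_2^p$ is proved in Proposition 4.1. ∎

## 4 Upper bounds

**Proposition 4.1.** *Let $a<\frac12$. The set of NE is a Boolean combination of $2^{O(n)}$ linear inequalities. For rational $a$, recognizing an NE is in $\Pi_2^p$.*

*Proof.* A *type* specifies the active firms and one of (L), (M), (R) at each boundary. There are at most $4^n$ types for a given order of the firms.

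The equalities of a type, together with the total mass, determine the shares uniquely. Indeed, in the homogeneous system, firms joined by (L) or (R) have equal shares. The (M) boundaries then satisfy $\max|c|\le2a\max|c|$, so they vanish, and so do the shares. Each type thus gives shares that are affine in the locations, with coefficients of polynomial length when $a$ is rational.

By Lemma 3.1, the statement that moving firm $i$ to $y$ is unprofitable is a Boolean combination of $2^{O(n)}$ linear inequalities in $(x,s,y)$. Each inequality involving $y$ compares it with an affine function of $(x,s)$. Whether the statement holds for all $y$ depends only on the pairwise comparisons of these functions, $0$ and $1$, and on the inequalities without $y$. This proves the first assertion.

If a profitable move exists, there is one at one of these breakpoints or midway between two of them, so it has polynomial length. For a given move, a type certifies unprofitability. Hence the problem is in $\Pi_2^p$. ∎

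Call an assignment an *$\varepsilon$-market equilibrium* if each consumer is within $\varepsilon$ of its best utility.

**Proposition 4.2.** *For rational $a\in(0,1)$, there is an algorithm, polynomial in the input length and $1/\varepsilon$, that accepts every NE and has the following guarantee. If it accepts $(x,s)$, then $s$ is a market equilibrium, and every deviation of every firm $i$ admits an $\varepsilon$-market equilibrium that gives it at most $s_i+\varepsilon$.*

*Proof.* First check $s$ with Lemma 3.1. Take a grid of mesh $\delta=1/\lceil(4n+3)/\varepsilon\rceil$. For each firm $i$ and each grid deviation, search for an ordered list of firms, serving consecutive and possibly empty grid intervals that cover the market, such that:

- consecutive listed firms offer utilities within $4\delta$ at their common boundary;
- each unlisted firm is within $\delta$ of the shadow of an adjacent listed firm;
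- firm $i$ gets at most $s_i+\delta$.

This is a path problem whose vertices are pairs of a firm and an interval. Accept if all searches succeed.

Rounding down the boundaries of a market equilibrium that deters the deviation gives such a list, since both endpoints of the active shadows are ordered as the firms are. So every NE is accepted. Conversely, in such a list, monotonicity of utility differences puts each consumer within $(4n+1)\delta$ of its best utility. Moving the deviator off the grid adds at most $2\delta$. ∎

## 5 Appendix

When checking a solution of (1) against Lemma 3.1, the equality in (M) holds automatically between blocks. Its inequality needs attention only for firms at distance $O(a)$. We first record three facts.

**The last site.** Suppose that site $N$ is split with center $q_N-u$, so that $a\big(s(q_N)-s(p_N)\big)=d-2u$. Let $b$ be its internal boundary. We have $2b=r_B+p_N+(2-a)s(p_N)$ and $s(q_N)=L-b$. The definition of $L$ gives
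$$(4-a)(b-p_N)=r_B-q_B-e+(4/a-2)u.$$
Hence $u=0$ satisfies (L) when $r_B\le q_B+e$, and $u=d$ satisfies (R) when $r_B\ge q_B+e$. In a market equilibrium with $u<d$, Lemma 3.1 requires $b\le p_N+u$, and therefore
$$r_B-q_B+u\le e.\tag{5}$$

**Corrections.** Consider a market equilibrium in which no firm dominates across the blocks of System I, II or III. It solves that system once each $(\lambda_j,\rho_j)$ is corrected by an amount $(\lambda',\rho')$ that reflects the actual state of the block.

The *effect* of a correction is the change it causes in $c_0$, or in $-c_1$ for System III. Let $g_k$ denote $g_{0k}$, or $g_{1k}$ for System III, with $g_k=0$ if there is no equation $k$. The effect of a correction at block $j$ is
$$(-1)^{j-1}(g_{j-1}\lambda'-g_j\rho').$$
Sites $j\ge2$ have $S_j=1+O(a)$, so the following list is exhaustive. Cases (a) and (b) concern sites other than $1$ and $B$.

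- (a) An odd block is merged at its right firm. The correction is $(q-p,q-p)$.
- (b) An odd block is split, or an even block is merged. The correction is $(-1)^{j-1}(\frac a2,-\frac a2)+O(a^2)$, with effect at least $ag_{j-1}/3$.
- (c) In System I or III, site $N$ is split with center $q_N-u$. Then $\lambda'=-u\le0$. If it is merged, we also write $\lambda'=-u$, and then $u>d$ by (b).
- (d) At site $j\in\{1,B\}$, the left firm dominates the right one. The correction is $(\xi_j,-\xi_j)$, where $\xi_j=as(q_j)$.
- (e) In System I or III, $p_B$ does not dominate $q_B$. Then $\rho'=O(a)$. If neither dominates, each has share $\frac12+O(a)$, and $\lambda'=\frac a2+O(a^2)$. If $q_B$ dominates, its share is $1+O(a)$, and $\lambda'=a+O(a^2)$.

The other states of site $1$ will be treated directly. By Lemma 3.2, *every listed correction has a nonnegative effect*.

**The slack at the first site.** In Systems I and II, equation $0$ reads
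$$\ell_1=(2-a)c_0-y.\tag{6}$$
Also, $\ell_1=p_1-a(c_1-c_0)$ increases with $y$, at the rate $a(g_{00}+g_{01})\in(0,1)$.

The solution of System II solves System I with $\lambda'=\frac a2+O(a^2)$ and $\rho'=O(a)$ at site $B$, and $\lambda'=O(a)$ at site $N$. By (6), its value of $\ell_1$ exceeds that of System I by $\gamma(1+O(a))$. Varying $t$ in $[-1,T]$ and merging item sites at their right firms changes $\ell_1$ by $O(Md)=O(a\gamma)$. So for $-1\le t\le T$, the solutions described in (3) satisfy
$$\ell_1=\ell^*-\gamma(1+O(a)).\tag{7}$$

*Proof of Claim 1.* Every block has $w_j=\frac a2+O(a^2)$, so boundaries lie within $O(a^2)$ of the midpoints between centers. Up to $O(a^2)$, the shares are:

- $\frac12+\frac{7a}{20}$ for $p_1$;
- $\frac12+\frac a4$ for $q_1$, $p_B$ and $q_B$;
- $\frac12-\frac a5$ for $p_3$, and $\frac12+\frac a5$ for $q_3$;
- $\frac12-\frac a8$ at sites $N-2$ and $N$;
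- $\frac12$ elsewhere.

Thus (M) holds within sites $1$ and $B$. Site $N$ satisfies (R), since $r_B=q_B+\frac a2+O(a^2)$. Two firms with the same location and share always satisfy (L) or (R).

At the remaining sites, (L) asks that
$$\frac{c_{j-1}+c_j}2-\frac{q_j-p_j}{2a}\le p_j.$$
At site $3$, the left side is $p_3-\frac a5+O(a^2)$. At an item site, both neighboring sites have total share $1+O(a^2)$, so $w_{j-1}-w_{j+1}=O(a^3)$. Then (2) gives $\frac12(c_{j-1}+c_j)=X_j+\frac{a^2}2+O(a^3)<p_j$. ∎

*Proof of Claim 2.* Let firm $i$ move to $y$. Among the other firms, *retain* all those of site $B$ and one from each other site. If there is a choice at site $1$, retain $p_1$ when $y<p_1$ and $q_1$ otherwise. Let $s^0$ solve (1) with the retained firms as separate blocks.

Each retained firm has share $1+O(a)$, except when site $B$ is intact, in which case (2) gives $s^0(p_B),s^0(q_B)=\frac12+O(a^2)$. By Lemma 3.1, $s^0$ is a market equilibrium of the firms other than $i$. We may therefore assume that $y$ lies outside its shadows.

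Add the deviator as a block, and let $s^1$ be the new solution, with share $s_y$ for the deviator. We check in each case that $s^1$ is a market equilibrium and that $s_y$ is below the share of $i$ in Claim 1.

*Case 1: $y$ is between two sites, neither being an intact site $B$.* The two neighbors are at distance at least $a-O(a^2)$ from $y$. Up to $O(a)$, their shares lie in $[\frac12,1]$ and sum to $\frac32$, while $s_y=\frac12$. So (M) holds.

If $q_1$ is a neighbor, then $s^1(q_1)\ge q_1+\frac a2-O(a^2)=\frac12+\frac{11a}{10}-O(a^2)$. By (4), its shadow still covers $p_1$.

If the neighbors are $G$ apart, (2) gives $s_y=\frac G2-\frac a4+O(a^2)$. This is $\frac12-\frac a4+O(a^2)$ unless $i$ comes from site $1$ or $B$. In that event $G\le1+\frac a2+O(a^2)$, so $s_y\le\frac12+O(a^2)$.

*Case 2: $y$ is between an intact site $B$ and a neighboring site.* The two sides are treated alike, so let $\delta=p_B-y>0$. Being outside the shadows gives $\delta\ge\frac a2-O(a^3)$. The neighbors' shares now sum to $1+O(a)$, so $s_y=\frac12-\frac a4+O(a^2)$. In particular, $as_y<\delta$.

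Also $s^1(q_B)=\frac12+O(a)$, and so $2(1-a)s^1(p_B)=\delta+O(a^2)$. Thus $s^1(p_B)$ is positive, less than $\delta/a$, and at most $\frac12+O(a)$. This gives (M) on both sides of $p_B$. The other neighbor is treated as in Case 1.

*Case 3: $y$ is between the firms of an intact site $B$.* By (4), their shadows in $s^0$ leave uncovered an interval $(r,\ell)$ of length $\frac{a^2}2+O(a^3)$, and $y=X_B+O(a^2)$ lies in it. By (2), the retained firms have the same shares in $s^1$ and $s^0$ up to $O(a^2)$, hence the same shadows up to $O(a^3)$. It follows that $s_y=\frac{a^2}4+O(a^3)>0$.

The left boundary of $p_B$ moves by $O(a^3)$, and its right boundary moves from $\frac{r+\ell}2$ to $\frac{r+y}2+O(a^3)$. So its share grows by at most $O(a^3)$, and
$$0<a\big(s^1(p_B)-s_y\big)<as^0(p_B)<y-p_B.$$
This is (M). The same argument applies to $q_B$.

*Case 4: $y$ is to the right of site $N$, or $i$ comes from site $1$ and moves to the left of its partner.* The only neighbor is at distance at least $a-O(a^2)$. Up to $O(a)$, we have $s_y\in[\frac14,\frac12]$, and the neighbor's share is in $[\frac12,\frac34]$. So (M) holds. By (2), up to $O(a^2)$, we have $s_y\le\frac12-\frac a2$ at the right end and $s_y\le\frac12+\frac a{10}$ at the left end.

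*Case 5: site $1$ is intact and $y<p_1$.* Then $y\le p_1-a+O(a^2)$. In this case we also include $q_1$ as a block when defining $s^1$. We have $\frac14-O(a)\le s_y\le\frac12+O(a)$ and $s^1(q_1)=\frac12+O(a)$, so
$$2(1-a)s^1(p_1)=q_1-y-as_y-as^1(q_1)\ge\tfrac a2-O(a^2)>0.$$
Moreover $s^1(p_1)\le\frac14+O(a)$, and (2) gives $s^1(q_1)\le\frac12+\frac a4+O(a^2)<d_1/a$. So (M) holds throughout. Finally,
$$s_y\le\tfrac12(y+p_1+as_y)\le\tfrac12-\tfrac{3a}{20}+O(a^2).$$
This is below the share of every firm except the distinguished one. ∎

*Proof of Claim 3.* Suppose first that $y(-1)\le y<p_1$. System III arises from System I at $y_0$ by lowering the right side of equation $0$ until $c_0=0$. The amount required is $c_0/g_{00}=1+O(a)$. Hence System III has
$$r_B=q_B-eK+\gamma(1+O(a))=q_B+\gamma(1+O(a)).$$
Move the center of site $N$ to $p_N$. This changes $r_B$ and $\ell_1$ by less than $d$, so $r_B>q_B+e$ and $\ell_1<y(-1)$. Site $N$ then satisfies (R), and all inactive firms lie in active shadows. This is a market equilibrium in which the shadow of $p_1$ contains $y$, so the deviation earns zero.

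If $y\le y(T)$, use System II. It has $\ell_1\le\ell^*$, so the shadow of $p_1$ covers $q_1$. The firms of site $B$ have shares $\frac12+O(a)$ and satisfy (M).

Under the hypothesis of statement 2, use (3) with a subset such that $q_B\le r_B\le q_B+e$. The shadow of $p_B$ covers $q_B$, and site $N$ satisfies (L). By (7), the shadow of $p_1$ covers $q_1$.

In these last two situations, (M) holds between the deviator and $p_1$ as in Case 4. So we have a market equilibrium with
$$s_y\le p_1-\tfrac a2+O(a^2)=\tfrac12-\tfrac{2a}5+O(a^2),$$
and the move is not profitable. ∎

*Proof of Claim 4.* Let $0<t<T$ and $y=y(t)$, and take a market equilibrium with $s_y<\frac12-\frac a6$. We find a subset sum in $[K-t,K-t+3]$.

*Step 1: the deviator forms its own block.* The deviator, $p_1$ and $q_1$ have total share $c_1=1+O(a)$. The deviator is too small to dominate either firm, and $q_1$ is too far away to dominate it.

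Suppose that $p_1$ dominates the deviator. Then $s(p_1)=1+O(a)$, so $p_1$ also dominates $q_1$. View the three firms as block $1$ of System III. Its right end is $p_1+as(p_1)\le p_1+ac_1$, so $\rho'\le0$, which has a nonnegative effect. So do all the other corrections. Thus $c_1$ is at most its value in System III, and $p_1-as(p_1)\ge y_0>y$. This contradicts domination.

*Step 2: $p_1$ dominates $q_1$.* By Step 1, $S_1=\frac12+O(a)$. If $p_1$ did not dominate $q_1$, the latter would serve all of $[q_1,c_1]$. Then $s(q_1)=\frac12+O(a)$ and $s(p_1)=O(a)$, so $\ell_1=p_1+O(a^2)$. By (6), we would have $s_y=\frac12-\frac{3a}{20}+O(a^2)>\frac12-\frac a6$. So $p_1$ dominates $q_1$, and Lemma 3.1 gives
$$\ell_1+\xi_1\le\ell^*,\quad\text{with equality if }\xi_1>0.\tag{8}$$

*Step 3: the sites before $N$ follow System I.* By (7) and (8), the corrections to System I raise $\ell_1$ by at most $\gamma(1+O(a))$ in total, and each contribution is nonnegative.

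A correction (b) at a site $j<B$ would raise it by at least $ag_{B-2}/3\ge\gamma/(4a)$. Domination of $p_B$ by $q_B$ would raise it by $2\gamma(1+O(a))$. Both are impossible.

If neither firm of site $B$ dominated the other, the equilibrium would solve System II with corrections of nonnegative effect. Since $y>y(T)$, this would give $\ell_1>\ell^*$, contrary to (8).

Hence $p_B$ dominates $q_B$, which means that $r_B-q_B\ge\xi_B$. Every item site is merged. Let $\sigma$ be the total weight of those merged at their right firms.

*Step 4: $\sigma$ lies in the required interval.* Adding the remaining corrections to (3) gives
$$e(t+\sigma-K)=(r_B-q_B)+(\gamma_0+\gamma_1)\xi_1+(1+\gamma_{B-1}+\gamma_B)\xi_B+\gamma_Bu.\tag{9}$$
All terms on the right are nonnegative, so $\sigma\ge K-t$. Each of them is at most $2Me$. It follows that $\xi_1,\xi_B\le2Md=2a\gamma$, and that $u\le2M\gamma d/\gamma_B<d$.

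By (7), we then have $\ell_1+\xi_1=\ell^*-\gamma(1+O(a))<\ell^*$, so (8) forces $\xi_1=0$. Since $u<d$, site $N$ is split, and (5) shows that $r_B-q_B$, $\xi_B$ and $u$ are each at most $e$. The right side of (9) is therefore at most $(2+O(a))e\le3e$. Thus $\sigma\le K-t+3$. ∎
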